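# Optimal Rates for Asynchronous SGD in the Cluster-Based Model, With and Without Partitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the optimal dimension-free rate of crash-tolerant non-convex stochastic optimization in the cluster-based model, for every number of crashes. The nonfaulty processes must output nearby points with small gradients.

When the surviving processes always represent a majority, Attiya and Schiller obtained the rate of mini-batch SGD up to a logarithmic factor. We remove this factor, and make the distance between the outputs exponentially small in the number of rounds.

We then drop the majority assumption. The problem remains solvable, and the optimal expected squared gradient norm with $R$ samples per process is $\Theta(1/\log R)$. The lower bound applies to all algorithms, including those with unlimited shared randomness. It holds until the permitted disagreement is within a constant factor of what can be achieved without any communication.

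## 1 Introduction

Given a smooth, possibly non-convex cost function $Q:\mathbb R^d\to\mathbb R$, *stochastic gradient descent* (SGD) uses noisy gradients to look for a point where $\nabla Q$ is small. Let $L$ be the smoothness constant, $\Delta$ the initial optimality gap, and $\sigma^2$ the noise variance. After $T$ iterations with batches of size $b$, the expected squared gradient norm is $O(L\Delta/T+\sqrt{L\Delta\sigma^2/(bT)})$ in every dimension [11].

Attiya and Schiller [4] studied how much of this guarantee survives asynchrony and crashes. In their *cluster-based model*, $n$ processes exchange messages, those in a common cluster also share memory, and up to $f$ may crash. Each output must have expected squared gradient norm at most $\epsilon$ (*external convergence*). Any two outputs must be at expected squared distance at most $\delta$ (*internal convergence*).

Let $f^*$ be the largest number of crashes for which the system cannot partition. For $f\le f^*$ and any $n_b\le n-f$, their non-convex theorem [4, Theorem 2] gives external error $O(\log R/\sqrt{n_bR})$ after $R$ communication rounds. Reaching both targets takes $\widetilde O(1/(n_b\epsilon^2)+n_b^{1/3}\delta^{-2/3})$ rounds. We improve the rate of this theorem and extend it to every $f<n$.

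*The first contribution* (Theorem 1) is an algorithm for $f\le f^*$ with external error
$$O\left(\frac{L\Delta}{R}+\sqrt{\frac{L\Delta\sigma^2}{n_bR}}\right)$$
and internal error $2^{-\Omega(R)}\Delta/L$. With local batches, it reaches both targets in $O(1/\epsilon+\log(1/\delta))$ rounds, using the same order of samples.

*The second contribution* (Theorem 2) is the observation that a majority is not needed for convergence. For every $f<n$, exponentially large batches suffice. This is consistent with the impossibility result of [4, Theorem 4], which concerns algorithms that also preserve the output distribution of a given sequential algorithm.

*The third and main contribution* (Theorem 3) is that the exponential cost is unavoidable. If $f>f^*$, every algorithm needs
$$\frac{\sigma^2}{(n-f)\epsilon}\,2^{cL\Delta/\epsilon}$$
samples per process, even for $\delta=c\Delta^2/\epsilon$, where $c>0$ is an absolute constant. In contrast, $\delta=150\Delta^2/\epsilon$ can be achieved with polynomially many samples and no communication.

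Together, these results give the optimal external error for any fixed $\delta>0$ and large $R$ (Theorem 4):
$$\Theta\left(\sqrt{\frac{L\Delta\sigma^2}{(n-f)R}}\right)\ \text{ if } f\le f^*,\qquad\qquad \Theta\left(\frac{L\Delta}{\log R}\right)\ \text{ if } f>f^*.$$

## 2 Related Work

The closest work is [4]. We use its model and its *multidimensional approximate agreement* (MDAA) algorithms, which build on Függer and Nowak [10]. El-Mhamdi et al. [9] combine agreement with SGD under Byzantine failures. In [4], agreement is applied to the learning parameters, so the averaging weights depend on the gradient noise. We apply it to the weights themselves, which makes them independent of the noise. The remaining analysis uses the classical device of backward products of stochastic matrices.

Sharp rates are known for asynchronous SGD with a parameter server [16], and nearly sharp ones for synchronous networks with a fixed row-stochastic mixing matrix [15]. These settings do not require agreement among processes any of which may crash.

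The two sides of a partition behave like two runs on independent data. Ahn et al. [1] study the distance between such runs under the name *reproducibility*, and prove polynomial bounds for convex functions. The later results of Zhang et al. [17] and Dahl et al. [8] also assume convexity, and [17] leaves the non-convex case to future work. Our Theorem 2 compares each run with exact gradient descent, as is done in [8]. *Replicability* asks for identical outputs given shared coins, and has a dimension-dependent cost already for mean estimation [5, 12]. That cost does not directly carry over to approximate agreement, since two accurate estimates of a mean are automatically close.

Our lower bound uses several known tools. These are a chain of coordinates in the spirit of Carmon et al. [7], smoothing of Lasry–Lions type [14], a fingerprinting identity as in [5, 6], and the partition argument of [3, 4]. The new ingredient is a function with constant smoothness and gap $O(K)$, all of whose approximate stationary points encode a high-dimensional vector to precision $O(2^{-K})$.

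## 3 Preliminaries

### 3.1 Model of Computation

We follow [4]. The processes $1,\dots,n$ are divided into clusters $P_1,P_2,\dots$, each with its own read/write memory. Every pair of processes has a reliable asynchronous link. At most $f<n$ processes crash. A *weak adversary* fixes the order of steps, deliveries and crashes independently of all samples and coins. In a *communication round*, a process broadcasts and then waits for messages of that round.

A set of processes *represents* the union of the clusters it meets. Let $f^*$ be the largest integer such that every set of $n-f^*$ processes represents more than $n/2$ processes.

**Lemma 1** ([3]; [4, Lemma 1]). *If $f>f^*$, there are two sets of $n-f$ processes such that no cluster meets both.*

**Lemma 2** ([4, Section 6]). *Let $0<q<1$. In each of the following algorithms, the squared Euclidean diameter of the returned vectors is at most $q$ times that of the inputs.*

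1. *$\mathsf{SMMDAA}(\cdot,q)$ runs inside one cluster. It is wait-free, sends no messages, and scans the cluster's registers $O(1+\log(1/q))$ times.*
2. *$\mathsf{MDAA}(\cdot,q)$ runs among all processes. If $f\le f^*$, it ends in $\lceil\log_{23/24}q\rceil$ communication rounds.*

*Both algorithms create new vectors only by taking midpoints of earlier ones.*

### 3.2 Stochastic Gradient Descent

An *instance* consists of a loss $\ell$ and a data distribution, with $Q(x)=\mathbb E\,\ell(x,Z)$. We assume that:

- $\nabla Q$ is $L$-Lipschitz;
- $Q(0)-\inf Q\le\Delta$;
- the stochastic gradient $\nabla\ell(x,Z)$ has mean $\nabla Q(x)$, and $\mathbb E\|\nabla\ell(x,Z)-\nabla Q(x)\|^2\le\sigma^2$.

Algorithms know $L,\Delta,\sigma>0$ and access the instance through stochastic gradients, each using a fresh sample. An algorithm *$(\epsilon,\delta)$-converges* if, for every instance and schedule, all nonfaulty processes $i,j$ produce outputs with
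$$\mathbb E\|\nabla Q(x^i)\|^2\le\epsilon,\qquad \mathbb E\|x^i-x^j\|^2\le\delta .$$

As in [4], our algorithms receive a common, uniformly random iteration index $\tau$. The lower bounds allow arbitrary shared randomness. For a random vector $X$, write $\|X\|_*=(\mathbb E\|X\|^2)^{1/2}$.

## 4 Non-Convex Cost Functions without Partitions

Assume $f\le f^*$. We run the algorithms of Lemma 2 on pairs (tag, payload). Every decision is made from the tags alone, with ties and free choices resolved by process index. Whenever two tags are averaged, so are their payloads. Let $e_i$ be the $i$th standard basis vector of $\mathbb R^n$.

> **Algorithm 1.** $\mathsf{Mix}(x)$: code for process $i$
>
> 1. $y\gets$ the payload of $\mathsf{SMMDAA}((e_i,x),\,1/(32n))$.
> 2. Broadcast $y$ and wait for $n-f$ messages. Let $S$ index the clusters heard from, and let $y_c$ be the first value received from $P_c$.
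> 3. Set $w_c=|P_c|/\sum_{c'\in S}|P_{c'}|$ for $c\in S$, and $w_c=0$ otherwise.
> 4. Run $\mathsf{MDAA}(\cdot,1/64)$ with tag $(w_c\sqrt{n/|P_c|})_c$ and payload $\sum_{c\in S} w_cy_c$. Return the resulting payload.

A call takes $O(1)$ communication rounds and $O(\log n)$ shared-memory scans. A tag consists of at most $n$ numbers.

**Lemma 3.** *Fix a schedule and let $x^k$ be the input of process $k$. Each process $i$ that returns from $\mathsf{Mix}$ returns $\sum_kM_{ik}x^k$, where the probability vector $M_i$ depends only on the schedule. Moreover, $\|M_i-M_j\|_1\le1/2$.*

*Proof.* Payloads affect no decision, so the weights depend only on the schedule.

In Line 1, each tag is the weight vector of its payload. Two tags returned in the same cluster have squared distance at most $1/(16n)$, and hence $\ell_1$ distance at most $1/4$.

The input tags in Line 4 are nonnegative and have squared norm $n/\sum_{c\in S}|P_c|<2$. Their squared diameter is therefore at most $4$, and the returned tags are within distance $1/4$. Let $w^i_c$ be the total weight that $M_i$ gives to $P_c$. The tag returned to $i$ is $(w^i_c\sqrt{n/|P_c|})_c$, so Cauchy–Schwarz gives $\|w^i-w^j\|_1\le1/4$.

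The restriction of $M_i$ to $P_c$ is $w_c^i$ times a convex combination of tags returned in Line 1 in that cluster. Hence
$$\|M_i-M_j\|_1\le\|w^i-w^j\|_1+\tfrac14\sum_c\min(w^i_c,w^j_c)\le\tfrac12.\qquad\square$$

> **Algorithm 2.** SGD with parameters $T,B,J,\eta$ and $n_b\le n-f$: code for process $i$
>
> 1. $x_1^i\gets0$.
> 2. For $t=1,\dots,T$:
>    - let $g_t^i$ be the average of $B$ stochastic gradients at $x_t^i$;
>    - broadcast $x_t^i-\eta g_t^i$, and let $y_t^i$ be the average of the first $n_b$ such values received for iteration $t$;
>    - $x_{t+1}^i\gets\mathsf{Mix}(y_t^i)$.
> 3. Starting from $x_\tau^i$, where $\tau$ is uniform in $\{1,\dots,T\}$, apply $\mathsf{Mix}$ $J$ times and output the result.

Fix a schedule and put $v=\sigma^2/(n_bB)$. Indices at time $t$ range over the processes that compute $x_t$. By Lemma 3,
$$x_{t+1}^i=\sum_kW^t_{ik}(x_t^k-\eta g_t^k),\qquad W^t_{ik}\le\frac1{n_b},\qquad\|W_i^t-W_j^t\|_1\le\frac12,\tag{1}$$
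where $W^t$ is a deterministic stochastic matrix. Given the samples of earlier iterations, the errors $g_t^k-\nabla Q(x_t^k)$ are independent and centered, with variance at most $\sigma^2/B$.

**Internal Convergence.** If two probability vectors satisfy $\|w-w'\|_1\le1/2$, then matching the positive and negative parts of $w-w'$ gives
$$\Big\|\sum_k(w_k-w_k')X_k\Big\|_*\le\frac14\max_{k,l}\|X_k-X_l\|_*.\tag{2}$$

**Lemma 4.** *If $\eta\le1/L$, then $D_t:=\max_{i,j}\|x_t^i-x_t^j\|_*$ satisfies $D_t^2\le\eta^2v$.*

*Proof.* The map $x\mapsto x-\eta\nabla Q(x)$ is 2-Lipschitz. Separating the conditional mean from the noise, and using (1) and (2),
$$\|x_{t+1}^i-x_{t+1}^j\|_*^2\le\frac{D_t^2}4+\frac{\eta^2\sigma^2}B\|W_i^t-W_j^t\|_2^2\le\frac{D_t^2}4+\frac{\eta^2v}2.$$
The claim follows by induction from $D_1=0$. $\square$

**External Convergence.** Let $\pi_{T+1}$ be the point mass on some nonfaulty process. Define $\pi_t=\pi_{t+1}W^t$ and $\bar x_t=\sum_k\pi_t(k)x_t^k$.

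**Lemma 5.** *If $\eta\le1/L$, then $\frac1T\sum_{t=1}^T\mathbb E\|\nabla Q(\bar x_t)\|^2\le\frac{2\Delta}{\eta T}+2L\eta v$.*

*Proof.* By (1), $\bar x_{t+1}=\bar x_t-\eta\sum_k\pi_t(k)g_t^k$ and $\pi_t(k)\le1/n_b$. The sum has conditional mean $H_t=\sum_k\pi_t(k)\nabla Q(x_t^k)$ and conditional variance at most $v$. Smoothness and $L\eta\le1$ give
$$\mathbb EQ(\bar x_{t+1})\le\mathbb EQ(\bar x_t)-\frac\eta2\|\nabla Q(\bar x_t)\|_*^2+\frac\eta2\|H_t-\nabla Q(\bar x_t)\|_*^2+\frac{L\eta^2v}2 .$$
By Lemma 4, $\|H_t-\nabla Q(\bar x_t)\|_*^2\le L^2D_t^2\le L\eta v$. Now sum over $t$. $\square$

**Theorem 1.** *Let $f\le f^*$ and $\eta=\min\{1/L,\sqrt{\Delta/(LvT)}\}$. Algorithm 2 uses $O(T+J)$ communication rounds and $BT$ samples per process, and*
$$\mathbb E\|\nabla Q(x^i)\|^2\le\frac{4L\Delta}T+10\sqrt{\frac{L\Delta\sigma^2}{n_bBT}},\qquad\mathbb E\|x^i-x^j\|^2\le16^{-J}\frac\Delta{LT}.$$

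*Proof.* Condition on $\tau=t$. Each output is a deterministic convex combination of the $x_t^k$, so $\|x^i-\bar x_t\|_*\le D_t$. Averaging over $t$ and using Lemmas 4 and 5,
$$\mathbb E\|\nabla Q(x^i)\|^2\le\frac{4\Delta}{\eta T}+4L\eta v+2L^2\eta^2v\le\frac{4\Delta}{\eta T}+6L\eta v.$$
Substituting $\eta$ gives the first bound. The second follows from Lemma 4 and $J$ applications of (2). $\square$

Taking $B=1$ and $J=T$ gives the rate stated in the introduction. Alternatively, for $\epsilon\le L\Delta$, take $B=\lceil\sigma^2/(n_b\epsilon)\rceil$ and $T=\lceil200L\Delta/\epsilon\rceil$. The algorithm then $(\epsilon,\delta)$-converges in $O(L\Delta/\epsilon+\log(1+\epsilon/(L^2\delta)))$ rounds, with $O(L\Delta/\epsilon+L\Delta\sigma^2/(n_b\epsilon^2))$ samples per process.

## 5 Non-Convex Cost Functions with Partitions

Processes that cannot communicate can still track the same deterministic trajectory.

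**Theorem 2.** *Let $f<n$, and replace $\mathsf{Mix}$ by the identity in Algorithm 2. The resulting algorithm $(\epsilon,\delta)$-converges with*
$$\eta=\frac1L,\qquad T=\left\lceil\frac{8L\Delta}\epsilon\right\rceil,\qquad B=\left\lceil\frac{4^T\sigma^2}{n_b\min\{\epsilon,L^2\delta\}}\right\rceil .$$

*Proof.* Let $\hat x_t$ be the iterates of exact gradient descent from $0$ with step $1/L$. By smoothness, $\sum_{t\le T}\|\nabla Q(\hat x_t)\|^2\le2L\Delta$.

Put $E_t=\max_i\|x_t^i-\hat x_t\|_*^2$. Separating mean and noise as in Lemma 4 gives $E_{t+1}\le4E_t+v/L^2$. Hence $E_t\le4^Tv/(12L^2)$ for $t\le T$. The external error is thus at most $4L\Delta/T+4^Tv/6\le\epsilon$, and the internal error is at most $4^Tv/(3L^2)\le\delta$. $\square$

The exponential cost disappears when $\delta\ge150\Delta^2/\epsilon$ and $\epsilon\le L\Delta$. Let each process run SGD alone, with $\eta=1/L$, $B=\lceil2\sigma^2/\epsilon\rceil$ and $T=\lceil4L\Delta/\epsilon\rceil$. The usual descent inequality gives external error at most $2L\Delta/T+\sigma^2/B\le\epsilon$. Also,
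$$\mathbb E\|x_\tau^i\|^2\le\frac T{L^2}\sum_{t\le T}\mathbb E\|g_t^i\|^2\le\frac{3T^2\epsilon}{2L^2}\le\frac\delta4,$$
which gives internal convergence.

## 6 Lower Bound for Asynchronous SGD with System Partitions

We construct a function whose approximate stationary points each encode a vector $p$ that is correlated with an unknown mean $\mu$. Even rough agreement between two outputs forces exponentially accurate agreement on $p$. Independent data cannot provide this without exponentially many samples.

Throughout, $\gamma\le1/100$ is a sufficiently small absolute constant, and the integer $K$ is sufficiently large in terms of $\gamma$. Constants in $O(\cdot)$ depend on neither. Set
$$h=16^K,\qquad\xi=K^{-20},\qquad\theta=K^{-4},\qquad\lambda_k=2^k\sqrt\gamma\quad(0\le k\le K),$$
and let $\mathbb B$ be the closed unit ball of $\mathbb R^h$.

### 6.1 The Cost Function

We record a point of $\mathbb B$ at $K+1$ resolutions, called *levels*. The proofs of Lemmas 6, 7 and 9 are in Appendix A.

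**Lemma 6.** *There are $d_0=2^{O(K)}$ and maps $\psi_0,\dots,\psi_K$ from $\mathbb B$ to the unit sphere of $\mathbb R^{d_0}$, each with finitely many values, such that for all $p,q\in\mathbb B$,*
$$\big|\langle\psi_k(p),\psi_k(q)\rangle-e^{-\lambda_k^2\|p-q\|^2/2}\big|\le\xi.\tag{3}$$

Write $s_k(p,q)=\min\{1,\lambda_k\|p-q\|\}$. Then $s_k\le s_{k+1}\le2s_k$, and (3) implies
$$\tfrac23s_k^2-2\xi\le\|\psi_k(p)-\psi_k(q)\|^2\le2s_k^2+2\xi.\tag{4}$$

Each level has a height. The vector of heights $a=(a_0,\dots,a_K)$ lies in the box $\mathcal A=\{1\}\times[0,1]^{K-1}\times[0,K]$, whose top corner is $a^*=(1,\dots,1,K)$. Define
$$u(p,a)=(a_0\psi_0(p),\dots,a_K\psi_K(p))\in\mathbb R^d,\qquad d=(K+1)d_0.$$
Note that $\|u\|=\|a\|\le\sqrt2K$ and $\sum_ka_k\le2K$. From now on, a subscript $k$ on a vector of $\mathbb R^d$ denotes its block at level $k$.

Let $\chi(0)=0$, and let $\chi'$ equal $1$ on $[0,1/2]$, equal $-2$ on $[1,\infty)$, and be linear in between. Put
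$$F(a)=\sum_{k=1}^K\chi(a_{k-1}+a_k).$$
On $\mathcal A$ we have $|F|\le8K$ and $|\partial_kF|\le4$, and $\nabla F$ is 24-Lipschitz. Moreover, for $k\ge1$:

- **(F1)** If $a_{k-1}=1$, then $\partial_kF\le-1$.
- **(F2)** If level $k$ and its neighbors have heights at most $1/4$, then $\partial_kF\ge1$.

Let $C\subseteq\mathbb B$ be nonempty, closed and convex. For a finitely supported distribution $\nu$ on $C\times\mathcal A$, write $\bar u=\mathbb E_\nu u$. Define
$$\ell_C(x)=\min_\nu\Big\{\|x-\bar u\|^2+\tfrac12\mathbb E_\nu\|u-\bar u\|^2+\gamma\,\mathbb E_\nu F(a)\Big\}.\tag{5}$$
This is a smoothed version of the minimum, over $C\times\mathcal A$, of
$$\Phi_y(p,a)=\tfrac12\|y-u(p,a)\|^2+\gamma F(a).$$

**Lemma 7.** *The minimum in (5) is attained. Let $\nu$ attain it.*

1. *$\ell_C$ is 2-smooth, and $\nabla\ell_C(x)=2(x-\bar u)$.*
2. *For every $y$, $\ell_C(x)\ge\min_{C\times\mathcal A}\Phi_y-\|x-y\|^2$. For $y=2x-\bar u$, equality holds and every atom of $\nu$ minimizes $\Phi_y$.*
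3. *$-8\gamma K\le\ell_C(x)\le(\|x\|+1)^2+8\gamma K$.*

The next lemma is the core of the proof. It shows that neither an unfinished chain nor a mixture of different encodings can be approximately stationary.

**Lemma 8.** *If $\|\nabla\ell_C(x)\|\le\gamma/2$, then $\|x-u(p,a^*)\|\le1$ for some $p\in C$.*

*Proof.* Let $\nu$ be optimal and $y=2x-\bar u$, so that $\|y-\bar u\|\le\gamma/2$. Expectations are over $\nu$, and $m_k=\mathbb Ea_k$. Every atom minimizes $\Phi_y$. Hence, for $k\ge1$, the derivative
$$\partial_{a_k}\Phi_y=a_k-\langle y_k,\psi_k(p)\rangle+\gamma\partial_kF(a)\tag{6}$$
at an atom is nonpositive if $a_k>0$, and nonnegative if $a_k<a_k^*$.

*Step 1: each level has small variance.* Let $V_k=\mathbb E\|u_k-\bar u_k\|^2=\mathbb Ea_k^2-\|\bar u_k\|^2$. Multiply (6) by $a_k$ and average. Since $\|\bar u_k\|\le m_k$,
$$V_k\le\langle y_k-\bar u_k,\bar u_k\rangle-\gamma\mathbb E[a_k\partial_kF]\le\gamma\,\mathbb E\big[a_k(\tfrac12-\partial_kF)\big]\le5\gamma m_k.\tag{7}$$
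The bound $V_0\le5\gamma m_0$ also holds, by (4) and $s_0\le2\sqrt\gamma$. By (6), every atom satisfies
$$a_k\le m_k+5\gamma.\tag{8}$$

Call level $k$ *heavy* if $m_k\ge1/5$, and *light* otherwise. Level 0 is heavy. If $k$ and its neighbors are all light, then (8), (F2) and (7) give $0\le V_k\le-\gamma m_k/2$. In that case $a_k=0$ at every atom.

Let $j$ be the last heavy level. All atoms have height zero above level $j+1$, so Steps 2–4 consider only levels $k\le\min\{j+1,K\}$.

*Step 2: one point describes all these levels.* For independent atoms $(p,a)$ and $(p',a')$,
$$2V_j=\mathbb E\big[(a_j-a_j')^2+a_ja_j'\|\psi_j(p)-\psi_j(p')\|^2\big].$$
Thus $\operatorname{Var}(a_j)\le5\gamma m_j$, and Chebyshev's inequality gives $\Pr[a_j<m_j/2]\le100\gamma$. It follows that
$$\mathbb E\|\psi_j(p)-\psi_j(p')\|^2\le800\gamma+8V_j/m_j^2=O(\gamma).$$
By (4), there is $q\in C$ with $\mathbb E\,s_j(p,q)^2=O(\gamma)$. Using $s_k\le2s_j$ and (8),
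$$\|y_k-m_k\psi_k(q)\|\le\frac\gamma2+\mathbb E\big[a_k\|\psi_k(p)-\psi_k(q)\|\big]=O(\sqrt\gamma)(1+m_k).\tag{9}$$

*Step 3: every atom is close to $q$.* Fix an atom $(p,a)$ and write $s_k=s_k(p,q)$. Obtain $\tilde a\in\mathcal A$ from $a$ by raising $a_k$ to $m_k$ at every heavy level where $a_k<m_k/2$. We bound the nonnegative quantity $\Phi_y(q,\tilde a)-\Phi_y(p,a)$ level by level, omitting errors of $O(K^2\sqrt\xi)$ per level.

By (4) and (9), an unchanged level contributes
$$a_k\langle y_k,\psi_k(p)-\psi_k(q)\rangle\le a_k\big(-m_ks_k^2/3+O(\sqrt\gamma)(1+m_k)s_k\big).$$
If the level is heavy, this is at most $m_k^2(-s_k^2/6+O(\sqrt\gamma)s_k)$. If it is light, the contribution is at most $O(\sqrt\gamma)s_k$, and it vanishes unless the level has a heavy neighbor. We charge it to that neighbor.

At a changed level, (6) gives $\langle y_k,\psi_k(p)\rangle\le a_k+4\gamma$. Including the change in $\gamma F$, the contribution is at most
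$$\frac{m_k^2}2-m_k\langle y_k,\psi_k(q)\rangle+\frac{a_k^2}2+4\gamma a_k+4\gamma m_k\le m_k^2\Big(-\frac38+O(\sqrt\gamma)\Big)\le-\frac{m_k^2s_k^2}6.$$

Therefore, for an absolute constant $A$,
$$0\le\sum_{k\text{ heavy}}m_k^2\big(-s_k^2/6+A\sqrt\gamma\,s_k\big)+O(K^{-7}).$$
A term can be positive only if $s_k<6A\sqrt\gamma<1$, and in that range $s_k$ grows geometrically with $k$. Since $m_k\le1$ for $k<j$, the terms with $k<j$ sum to at most $O(\gamma)$. As $m_j\ge1/5$, we conclude that $s_j(p,q)=O(\sqrt\gamma)$.

Combining this with (6), (8) and (9), every atom also satisfies
$$|a_k-m_k|=O(\sqrt\gamma)(1+m_k).\tag{10}$$

*Step 4: the atoms nearly coincide.* Take two atoms $(p,a)$ and $(p',a')$. Their midpoint $(\hat p,\hat a)$ lies in $C\times\mathcal A$, because $C$ is convex. Now let $s_k=\lambda_k\|p-p'\|$, which is $O(\sqrt\gamma)$ by Step 3. Abbreviate $\psi_k(p),\psi_k(p'),\psi_k(\hat p)$ to $\psi_k,\psi_k',\hat\psi_k$, and let $w_k=(\psi_k+\psi_k')/2-\hat\psi_k$.

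The function $\|a\|^2/2+\gamma F(a)$ is $\frac12$-strongly convex. Comparing $\Phi_y$ at the midpoint with its average at the two minimizers gives
$$0\le\sum_k\Big[\hat a_k\langle y_k,w_k\rangle+\frac{a_k-a_k'}4\langle y_k,\psi_k-\psi_k'\rangle-\frac{(a_k-a_k')^2}{16}\Big].\tag{11}$$
By (3), the following hold up to additive errors of $O(\xi)$:
$$\langle\hat\psi_k,w_k\rangle=e^{-s_k^2/8}-1\le-\frac{s_k^2}9,\qquad\|w_k\|^2=\frac32+\frac12e^{-s_k^2/2}-2e^{-s_k^2/8}\le\frac{s_k^4}{16},$$
$$\langle\hat\psi_k,\psi_k-\psi_k'\rangle=0,\qquad\|\psi_k-\psi_k'\|^2\le s_k^2.$$

Let $r_k=\|y_k-\hat a_k\hat\psi_k\|$. By Step 3, (9) and (10), $r_k=O(\sqrt\gamma)(1+m_k)$. Up to $O(K^2\sqrt\xi)$, the $k$th term of (11) is at most
$$
\begin{aligned}
&-\frac{\hat a_k^2s_k^2}9+\frac{\hat a_kr_ks_k^2}4+\frac{|a_k-a_k'|r_ks_k}4-\frac{(a_k-a_k')^2}{16}\\
&\qquad\le s_k^2\Big(-\frac{\hat a_k^2}9+\frac{\hat a_kr_k}4+\frac{r_k^2}2\Big)-\frac{(a_k-a_k')^2}{32}&&\text{by Young's inequality}\\
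&\qquad\le s_k^2\Big(-\frac{m_k^2}{10}+O(\sqrt\gamma)\Big)-\frac{(a_k-a_k')^2}{32}&&\text{by (10).}
\end{aligned}
$$
We have $\sum_{k\le j+1}s_k^2\le6s_j^2$ and $m_j\ge1/5$. For small $\gamma$, inequality (11) therefore yields
$$\frac{s_j^2}{500}+\frac{\|a-a'\|^2}{32}=O(K^{-7}).$$
By (4), $\|u(p,a)-u(p',a')\|=O(K^{-2})$.

*Step 5: the chain is complete.* By Step 4, any atom satisfies $\|y-u(p,a)\|\le\gamma/2+O(K^{-2})<\gamma$. Suppose $a\ne a^*$, and let $k$ be the first level with $a_k<a_k^*$. Then $k\ge1$ and $a_{k-1}=1$. By (F1), the derivative (6) is at most $\|y-u(p,a)\|-\gamma<0$, a contradiction.

Hence $a=a^*$, and $\|x-u(p,a^*)\|\le\gamma/4+O(K^{-2})\le1$. $\square$

### 6.2 The Data Distribution

For $z\in\mathbb R^h$, let $C(z)=\{p\in\mathbb B:\langle p,z\rangle\ge1/2\}$, or $C(z)=\mathbb B$ if this set is empty. Fix $\mu\in\mathbb R^h$ and $\beta>0$. A sample $Z$ is a list of independent vectors $z\sim N(\mu,\theta^2I/h)$, whose length is Poisson with mean $\beta$. The loss, which does not depend on $\mu$, is
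$$\ell(x,Z)=\|x\|^2+\frac1\beta\sum_{z\in Z}\big(\ell_{C(z)}(x)-\|x\|^2\big).\tag{12}$$

The cost function is $Q_\mu(x)=\mathbb E_z\ell_{C(z)}(x)$. By Lemma 7, it is 2-smooth and has gap at most $1+16\gamma K\le K$. Each summand in (12) has a gradient of the form $-2\bar u$, of squared norm at most $8K^2$. By the formulas for a compound Poisson sum, the stochastic gradient is unbiased and has variance at most $8K^2/\beta$.

Averaging over $z$ creates no new kind of stationary point:

**Lemma 9.** *If $\|\mu\|\ge0.9$ and $\|\nabla Q_\mu(x)\|\le\gamma/4$, then $\|\nabla\ell_{C(\mu)}(x)\|\le\gamma/2$.*

The next lemma limits how closely two estimates that are correlated with $\mu$ can agree.

**Lemma 10.** *Let $\mu\sim N(0,I/h)$. Given $\mu$, draw two independent sets of $N$ samples. Let $p\in\mathbb B$ be computed from the first set and $p'\in\mathbb B$ from the second, using any shared or private coins. For $r>0$, let $U=p\,\mathbf 1\{\|p-p'\|\le r\}$. Then*
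$$\mathbb E\langle U,\mu\rangle\le\frac{\sqrt{N\beta}}\theta\Big(\frac2{\sqrt h}+r\Big).$$

*Proof.* Condition on the coins and on the list lengths. Let the two sets contain $M$ and $M'$ Gaussian vectors in total, and let $S$ and $S'$ be the corresponding sums of $z-\mu$.

The posterior mean of $\mu$ given all the vectors is $\sum z/(M+M'+\theta^2)$. So $\theta^2\mu-S-S'$ has conditional mean zero given these vectors. Since $U$ is a function of them,
$$\theta^2\,\mathbb E\langle U,\mu\rangle=\mathbb E\langle U,S+S'\rangle\le\mathbb E|\langle p',S\rangle|+r\,\mathbb E\|S\|+\mathbb E|\langle p,S'\rangle|.$$
Here $S\sim N(0,M\theta^2I/h)$ is independent of $p'$, and similarly $S'$ is independent of $p$. The right side is thus at most $\theta(\sqrt{M/h}+r\sqrt M+\sqrt{M'/h})$. Finally, $\mathbb E\sqrt M=\mathbb E\sqrt{M'}\le\sqrt{N\beta}$. $\square$

### 6.3 The Partition Argument

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Let $f>f^*$, $\epsilon\le cL\Delta$ and $\delta\le c\Delta^2/\epsilon$. In some dimension $d=2^{O(L\Delta/\epsilon)}$, every algorithm that $(\epsilon,\delta)$-converges with at most $R$ samples per process has*
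$$R\ge\frac{\sigma^2}{(n-f)\epsilon}\,2^{cL\Delta/\epsilon}.$$
*This holds even if the processes share unlimited randomness, know the loss function, and see their samples.*

*Proof.* Set
$$\kappa=\frac{40\sqrt\epsilon}\gamma,\qquad b=\frac{2\kappa}L,\qquad K=\Big\lfloor\frac\Delta{\kappa b}\Big\rfloor=\Big\lfloor\frac{\gamma^2L\Delta}{3200\,\epsilon}\Big\rfloor,\qquad\beta=\frac{8K^2\kappa^2}{\sigma^2}.$$
For small $c$, the integer $K$ is as large as required. For every $\mu$, the loss $\kappa b\,\ell(x/b,Z)$ defines an instance with parameters $L,\Delta,\sigma$.

Take the two sets of processes from Lemma 1. For each set, fix a fair schedule, independent of $\mu$, in which all processes outside the set crash initially. Choose one process from each set, and let $bx$ and $bx'$ be their outputs in these two executions, run with the same shared coins. Given $\mu$, these outputs are computed from independent sets of $N=(n-f)R$ samples.

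Now interleave the first $t$ steps of the two schedules, delivering no message between the sets, and then continue fairly with no crashes. The sets share no memory. So if both chosen processes finish within $t$ steps of their own schedules, they output $bx$ and $bx'$ in the combined execution as well. Internal convergence, together with monotone convergence as $t\to\infty$, gives $\mathbb E\|x-x'\|^2\le\delta/b^2$.

Since $bK\ge\Delta/(2\kappa)$, for small $c$ and every $\mu$ we obtain
$$\mathbb E\|x-x'\|^2\le\frac{K^2}{400},\qquad\mathbb E\|\nabla Q_\mu(x)\|^2\le\frac{\gamma^2}{1600},\qquad\mathbb E\|\nabla Q_\mu(x')\|^2\le\frac{\gamma^2}{1600}.$$

Draw $\mu\sim N(0,I/h)$. By the Markov and Chebyshev inequalities, the following event $\mathcal G$ has probability at least $0.96$:
$$0.9\le\|\mu\|\le1.1,\qquad\|x-x'\|\le\frac K2,\qquad\|\nabla Q_\mu(x)\|,\ \|\nabla Q_\mu(x')\|\le\frac\gamma4.$$

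Let $p\in\mathbb B$ minimize $\|\psi_K(p)-x_K/K\|$, with a fixed rule for ties, and define $p'$ from $x'$ in the same way. On $\mathcal G$, Lemmas 9 and 8 show that both minima are at most $1/K$. They also give $q\in C(\mu)$ such that
$$\|\psi_K(p)-\psi_K(q)\|\le\frac2K,\qquad\text{while}\qquad\|\psi_K(p)-\psi_K(p')\|\le\frac12+\frac2K.$$
Let $r=1/\lambda_K$. By (4), $\|p-q\|\le r$ and $\|p-p'\|\le r$ on $\mathcal G$. Hence the vector $U$ of Lemma 10 satisfies $\langle U,\mu\rangle\ge1/2-1.1r\ge0.49$ on $\mathcal G$. Applying Cauchy–Schwarz outside $\mathcal G$,
$$\mathbb E\langle U,\mu\rangle\ge0.96\cdot0.49-\sqrt{0.04}>\tfrac14.$$

Since $2/\sqrt h\le r$, Lemma 10 gives $N\beta\ge\theta^2/(64r^2)=\gamma4^K/(64K^8)$. Substituting $\beta$,
$$N\ge\frac{\sigma^2}\epsilon\cdot\frac{\gamma^34^K}{819200\,K^{10}}\ge\frac{\sigma^2}\epsilon\,2^{K+1}\ge\frac{\sigma^2}\epsilon\,2^{cL\Delta/\epsilon}.\qquad\square$$

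Let $\epsilon^*(R)$ be the infimum of the $\epsilon$ for which, in every dimension, some algorithm $(\epsilon,\delta)$-converges with at most $R$ samples and $R$ communication rounds per process.

**Theorem 4.** *Fix the clusters, $f<n$, and $L,\Delta,\sigma,\delta>0$. For all sufficiently large $R$, with absolute implied constants,*
$$\epsilon^*(R)=\begin{cases}\Theta\Big(\sqrt{L\Delta\sigma^2/((n-f)R)}\Big)&\text{if }f\le f^*,\\[1mm]\Theta(L\Delta/\log R)&\text{if }f>f^*.\end{cases}$$

*Proof.* Let $f\le f^*$. The upper bound is Theorem 1 with $n_b=n-f$, $B=1$ and $J=T=\Theta(R)$. For the lower bound, crash $f$ processes initially. A sequential algorithm can simulate the others with $(n-f)R$ stochastic gradients. By Arjevani et al. [2, Theorem 3 and Section 5], if $\epsilon/(L\Delta)$ is below an absolute constant, then any randomized algorithm that achieves $\mathbb E\|\nabla Q\|\le\sqrt\epsilon$ in all dimensions needs $\Omega(L\Delta\sigma^2/\epsilon^2)$ stochastic gradients.

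Let $f>f^*$. With $\epsilon=32L\Delta/\log_2R$, Theorem 2 uses $R^{1/2+o(1)}$ samples and $O(\log R)$ rounds. With $\epsilon=cL\Delta/\log_2R$, Theorem 3 would require $\epsilon\ge\sigma^2/(n-f)$, which fails for large $R$. $\square$

## 7 Summary

For non-convex functions, the threshold $f^*$ separates polynomial from exponential sample complexity. Up to $f^*$ crashes, the surviving processes attain the rate of centralized mini-batch SGD. With more crashes they can still converge and agree, but the best dimension-free rate is $\Theta(L\Delta/\log R)$.

Our algorithms assume the weak adversary and the common index $\tau$ of [4]. The constants in the exponents of Theorems 2 and 3 differ. The hard instances for the $1/\log R$ rate have dimension polynomial in $R$, and we have not determined the exact dependence on a smaller dimension.

## A Additional Proofs

*Proof of Lemma 6.* Take a $(\xi2^{-K-2})$-net of $\mathbb B$ of size $e^{O(hK)}$. The Gaussian kernel is positive semidefinite, so for each $k$ its values on the net are the inner products of some unit vectors. By the Johnson–Lindenstrauss lemma [13], any $M$ unit vectors can be replaced by unit vectors in dimension $O(\xi^{-2}\log M)$, changing each inner product by at most $\xi/2$.

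Let $\psi_k(p)$ be the resulting vector for the net point nearest to $p$. The function $s\mapsto e^{-s^2/2}$ is 1-Lipschitz and $\lambda_k\le2^K$. Rounding to the net therefore changes the kernel by at most $\xi/2$. $\square$

*Proof of Lemma 7.* The objective in (5) equals
$$\Lambda(\nu)=\|x\|^2-2\langle x,\bar u\rangle+\tfrac12\|\bar u\|^2+\mathbb E_\nu\big[\tfrac12\|a\|^2+\gamma F(a)\big].\tag{13}$$
The pairs $(u(p,a),\frac12\|a\|^2+\gamma F(a))$ form a compact set, because each $\psi_k$ has finitely many values. Its convex hull is compact, so the minimum is attained.

Let $\phi(w)$ be the least value of the last term of (13) subject to $\bar u=w$. This is a closed convex function. Then $H(x)=\|x\|^2-\ell_C(x)$ is the convex conjugate of the 1-strongly convex function $\frac12\|w\|^2+\phi(w)$, evaluated at $2x$. So $H$ is convex and 4-smooth, with gradient $2\bar u$. Co-coercivity of $\nabla H$ shows that $2x-\nabla H(x)$ is 2-Lipschitz. This proves part 1.

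For all $\nu$ and $y$, expanding the squares gives
$$\mathbb E_\nu\Phi_y-\|x-y\|^2=\Lambda(\nu)-\tfrac12\|y-(2x-\bar u)\|^2,$$
which implies the inequality in part 2. Now let $\nu$ be optimal and $y=2x-\bar u$. The derivative of $\Lambda$ at $\nu$ toward the point mass at $(p,a)$ is $\Phi_y(p,a)-\mathbb E_\nu\Phi_y$. It is nonnegative for every $(p,a)$, so all atoms minimize $\Phi_y$, and equality follows.

Part 3 follows from $|F|\le8K$, using a point mass with $a=(1,0,\dots,0)$ for the upper bound. $\square$

*Proof of Lemma 9.* We show that
$$|Q_\mu(x)-\ell_{C(\mu)}(x)|=O(1/K)\qquad\text{whenever }\|x\|\le3K.\tag{14}$$
This suffices. Indeed, if $\|\nabla Q_\mu(x)\|\le\gamma/4$, then $\|x\|\le2K$ by Lemma 7(1). The difference $Q_\mu-\ell_{C(\mu)}$ is 4-smooth. Taking a step of length $K^{-1/2}$ along its gradient at $x$ and applying (14) shows that this gradient has norm $O(K^{-1/2})\le\gamma/4$.

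We first record that, for $\|w\|\ge3/4$ and $p\in\mathbb B$,
$$\operatorname{dist}(p,C(w))\le8\big(\tfrac12-\langle p,w\rangle\big)_+.\tag{15}$$
To see this, move $p$ a fraction $\min\{1,4(\frac12-\langle p,w\rangle)_+\}$ of the way to $w/\|w\|$.

Fix $x$ with $\|x\|\le3K$. Let $\nu$ be optimal for $\ell_{C(\mu)}(x)$, and let $y=2x-\bar u$, so that $\|y\|\le8K$. Neither $\nu$ nor $y$ depends on $z$.

The event $\|z-\mu\|>2\theta$ has probability $O(1/h)$, so by Lemma 7(3) it contributes $O(K^2/h)$ to (14). We restrict to its complement, on which $\|z\|\ge3/4$. For every fixed $q\in\mathbb B$, we have $\mathbb E|\langle q,z-\mu\rangle|\le4^{-K}$.

*Upper bound.* In every atom of $\nu$, replace $p$ by its projection onto $C(z)$. By (15), it moves by at most $8|\langle p,z-\mu\rangle|$. By (4), $\bar u$ moves by $O(K(2^{-K}+\sqrt\xi))$ in expectation. The last term of (13) is unchanged, and the rest is $O(K)$-Lipschitz in $\bar u$. Hence $Q_\mu(x)\le\ell_{C(\mu)}(x)+O(1/K)$.

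*Lower bound.* Call $p\in\mathbb B$ *visible at level $k$* if $|\langle y_k,\psi_k(p)\rangle|\ge K^{-2}$. Let $\mathcal N_k$ be a maximal $(K/\lambda_k)$-separated set of such points, and let $M=|\mathcal N_k|$. By (3), the images under $\psi_k$ of distinct points of $\mathcal N_k$ have inner products at most $2\xi$ in absolute value. Summing these images with suitable signs gives
$$MK^{-2}\le8K\sqrt{M+2\xi M^2},$$
so $M=O(K^6)$. Let $\zeta$ be the sum of $|\langle q,z-\mu\rangle|$ over all $q\in\bigcup_k\mathcal N_k$. Then $\mathbb E\zeta=O(K^74^{-K})$.

Take any $(p,a)\in C(z)\times\mathcal A$. Let $\tilde p$ be the projection of $p$ onto $C(\mu)$, and let $\rho=\|p-\tilde p\|$. Suppose that $p$ or $\tilde p$ is visible at level $k$. Then some $q\in\mathcal N_k$ has $\|p-q\|\le K/\lambda_k+\rho$, and (15) gives
$$\rho\le8|\langle p,z-\mu\rangle|\le8\zeta+16\theta(K/\lambda_k+\rho).$$
Thus $\lambda_k\rho=O(2^K\zeta+K^{-3})$. By (4),
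$$|\langle y_k,\psi_k(p)-\psi_k(\tilde p)\rangle|=O(K2^K\zeta+K^{-2}).$$
If neither point is visible at level $k$, the same bound holds by definition. Since $\sum_ka_k\le2K$,
$$\Phi_y(p,a)\ge\Phi_y(\tilde p,a)-O(K^22^K\zeta+1/K).$$

Apply the inequality of Lemma 7(2) to $C(z)$ and its equality case to $C(\mu)$. This gives
$$\ell_{C(z)}(x)\ge\ell_{C(\mu)}(x)-O(K^22^K\zeta+1/K).$$
Taking expectations completes the proof of (14). $\square$
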